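\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\Var{\mathrm{Var}}
\def\sign{\mathrm{sign}}
\def\qtr{q_{\mathrm{tr}}}
\def\one{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[assumption]{Definition}
\newenvironment{proofs}{\par\noindent{\bf Proof Sketch:\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\title{Why Derandomization Destroys Generalization:\\
Test-Time Rounding of Binary Weight Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training with stochastic rounding produces a distribution over binary weight
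networks. Zhang, Yin and Wang modeled the mean of this distribution by a
\emph{quasi neural network}, and explained its generalization by the exponential
eigenvalue decay of its tangent kernel. At test time, however, one usually runs
the signs of the latent weights, or the latent weights themselves. We ask what
these networks compute. We prove that at infinite width they compute a
\emph{harmonic continuation} of the quasi neural network to a sphere of larger
radius, up to a bounded invertible multiplier and a term that does not depend on
training. This operation is ill posed. On every nontrivial noiseless classification
problem, and for every training set and loss, a small squared error $\varepsilon$
of the quasi neural network forces a deployed error of order at least
$e^{c/\varepsilon}$. Under online SGD the deployed risk diverges with an explicit
exponent, which stays bounded away from zero as the number of bits grows, and the
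predicted label of almost every point changes infinitely often. On a half-space the
deployed test error tends to $1/2$. With a paired initialization, one random
rounding of the same weights has test error tending to $0$. Among entrywise binary
rounding rules, the unstable ones are exactly those that approximate the weights
better than stochastic rounding does.
\end{abstract}

\section{Introduction}

BinaryConnect \cite{bc} keeps a real latent value for each weight and rounds it
before every forward pass. When the rounding is stochastic, training does not
single out one network. Courbariaux, Bengio and David \cite[Section 2.6]{bc} list
three ways to make predictions: use binary weights, use the latent weights, or
average many sampled networks. Their experiments with stochastic rounding use the
second, by analogy with dropout.

The theory of Zhang, Yin and Wang \cite{zyw} concerns the third. Averaging over the
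rounding replaces ReLU by a smooth activation. The neural tangent kernel (NTK) of
the resulting quasi neural network has exponentially decaying eigenvalues, in
contrast to the polynomial decay for real weights, and this is offered as the
reason why quantization regularizes. It leaves a question open: \emph{does the
network that is actually deployed inherit what the quasi neural network has
learned?}

In this paper, we answer the question for the architecture and the kernel regime of
\cite{zyw}. The answer is negative, and the cause is the smoothing itself. Rounding
noise attenuates high frequencies, so training compensates by writing them into the
latent weights with a large gain. When the noise is removed, the gain remains. We
prove the following.
\begin{itemize}
\item We derive the infinite-width limit of BinaryConnect followed by a general
monotone entrywise rounding rule (Theorem~\ref{thm:limit}). The two widths may grow
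at any relative rate, and clipping is included. Deployment multiplies the spherical
harmonics of degree $k$ by a factor of order $R^k$, for an explicit $R$ that does
not depend on the data (Theorem~\ref{thm:cont}). Sign rounding and latent weights
both have $R>1$.
\item When $R>1$, the accuracy of the quasi neural network and that of the deployed
network are exponentially incompatible (Theorem~\ref{thm:trade}). For online SGD we
find the exact exponent of divergence, which is the same for all nonanalytic
targets (Theorem~\ref{thm:rate}).
\item The failure reaches the predicted labels. They oscillate forever
(Theorem~\ref{thm:osc}), and on a half-space they become no better than a coin toss,
although a single binary network sampled from the same latent weights can be
consistent (Theorem~\ref{thm:half}).
\end{itemize}
Throughout, the input dimension is fixed, and the widths tend to infinity before
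the number of steps does.

\section{Related work}

\paragraph{Quantized neural networks.}
The closest work is \cite{zyw}, from which we take the model and the quasi neural
network. Daliri, Song and Yang \cite{dsy} and Eamaz \cite{eamaz1,eamaz2} analyze
wide networks with deterministic rounding. The threshold kernel of \cite{eamaz1}
describes the rounded network by counting threshold crossings, and our constant
$\lambda_q$ is the analogue of its crossing density. That paper also exhibits data
on which training itself fails. In these three works the same deterministic rule is
used for training and prediction, so the effect studied here does not arise.
Beuzeville, Latz and Higham \cite{blh} show that stochastic rounding is exact in
expectation when it changes no ReLU gate. In our regime it changes a positive
fraction of the gates. Kumar et al.\ \cite{kumar} observe that the damage done by
post-training quantization grows with the amount of training. Our results have a
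similar form, but they concern a different procedure and we do not claim to explain
those measurements.

\paragraph{Noise injection and NTK.}
Switching off training noise at test time is the standard practice for dropout
\cite{dropout}, and injected noise is known to penalize high frequencies
\cite{camuto}. We use the NTK limit \cite{jacot} and its decomposition into
spherical harmonics \cite{bach,bm}. The paired initialization is the symmetrization
device of lazy training \cite{cob}, extended to the rounding seeds. Our proofs also
borrow monotone bracketing from weighted empirical processes \cite{koul}, a
subadditivity argument of Kindler and O'Donnell \cite{ko}, and Landau's method for
oscillation theorems in number theory \cite{mv}. We know of no earlier work that
identifies the map from the averaged network to the derandomized one, or proves
that it is unbounded.

\section{Preliminary}

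\subsection{Kernels on the sphere}
Let $d\ge2$, and let $\|\cdot\|$ be the $L^2$ norm for the uniform probability
measure on $\S^{d-1}$. Write $\Pi_k$ for the projection onto spherical harmonics of
degree $k$. Its rank $N_k$ grows at most polynomially, and
$\|\Pi_kh\|_\infty\le\sqrt{N_k}\|\Pi_kh\|$. A kernel $K(\ip{x}{x'})$ with
nonnegative Taylor coefficients and $K(1)<\infty$ acts on degree $k$ by the
eigenvalue
\begin{equation}\label{eq:eig}
u_k=\Gamma(d/2)\sum_{j\ge0}\frac{K^{(k+2j)}(0)}{2^{k+2j}\,j!\,\Gamma(k+j+d/2)},
\qquad\text{and}\qquad \sum_kN_ku_k=K(1);
\end{equation}
see \cite{am}. For standard Gaussians $G,G'$ with correlation $t$ and
$\psi(z)=\max(z,0)$, the arc-cosine kernels \cite{cs} are
\[
\kappa_0(t)=2\P(G>0,G'>0)=\tfrac12+\tfrac1\pi\arcsin t,\qquad
\kappa_1(t)=2\E[\psi(G)\psi(G')]=\tfrac1\pi+\int_0^t\kappa_0 .
\]

\subsection{Harmonic continuation}
The harmonic extension of $h$ takes the value $\sum_kR^k\Pi_kh(x)$ at the point
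$Rx$. For $R<1$ this operation smooths $h$, and for $R>1$ it is unbounded. If
$\|\Pi_kh\|$ decays exponentially, then $h$ extends to a larger ball and is real
analytic. Thus
\begin{equation}\label{eq:nonan}
h\in L^2\text{ is not a.e.\ equal to a real analytic function}
\quad\Longrightarrow\quad\limsup_k\|\Pi_kh\|^{1/k}=1 .
\end{equation}

\subsection{Rounding rules}
\begin{definition}
A \emph{rounding rule} is a measurable map $q:[-1,1]\times[0,1)\to[-1,1]$,
nondecreasing in its first argument, whose mean
$\bar q(\theta)=\int_0^1q(\theta,u)\,du$ is odd almost everywhere, nonconstant, and
continuous at $\pm1$. We put $q(\theta,u)=q(\sign\,\theta,u)$ for $|\theta|>1$.
\end{definition}
The second argument is a uniform random seed $U$. Stochastic rounding to the grid
$\{-1,-1+\delta,\dots,1\}$ is
$q(\theta,u)=-1+\delta\lfloor(\theta+1)/\delta+u\rfloor$. Nearest rounding replaces
$u$ by $1/2$, and for $\delta=2$ it is sign rounding. The latent rule is
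$q(\theta,u)=\theta$.

\section{Approximation of the deployed network}

\subsection{Problem statement}
The network has a frozen projection, one quantized layer and a real output layer:
\[
z_j(x)=\frac1{\sqrt n}\sum_{i=1}^nw_{ij}\ip{\omega_i}{x}+b_j,\qquad
f(x)=\sqrt{\frac2m}\sum_{j=1}^ma_j\psi(z_j(x)),\qquad x\in\S^{d-1}.
\]
This is the model of \cite{zyw} with their constants $c=d$ and $\beta=1$, with the
output multiplied by $\sqrt2$, and without the output bias, which their kernel also
omits. A \emph{pass with rule $q$} sets $w_{ij}=q(\theta_{ij},U_{ij})$ using fresh
seeds.

\begin{assumption}
Initially $\omega_i\sim\mathcal N(0,I_d)$, $a_j\sim\mathcal N(0,1)$, $b_j=0$, and
$\theta_{ij}$ has an even, continuous, positive density $p$ on $[-1,1]$. The
training rule $\qtr$ has mean $\theta$ and satisfies $\E\qtr^2>\E\theta^2$. In the
\emph{standard} scheme, all initial values and all seeds are independent. In the
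\emph{paired} scheme this holds for the neurons $j\le m/2$. Neuron $j+m/2$ copies
the initial latent weights of neuron $j$, uses the same seeds in every pass, and
starts with output weight $-a_j$.
\end{assumption}

Step $s$ of BinaryConnect makes a pass with rule $\qtr$ on an example $(x_s,y_s)$.
It computes the signal $g_s=\eta_s\ell'(f(x_s),y_s)$, where $\ell'$ is the
derivative of the loss in the prediction and is assumed continuous. It then
subtracts $g_s$ times the gradient of $f(x_s)$ with respect to $(w,b,a)$ from
$(\theta,b,a)$, and clips $\theta$ to $[-1,1]$. After $T$ steps, the \emph{deployed
network} is one pass with a rule $q$. The \emph{averaged network} is the expectation
of a pass with $\qtr$ over its seeds.

\subsection{Notations}
With $\theta\sim p$, put $\sigma^2=\E\qtr^2$ and
\[
\sigma_q^2=\E q^2,\qquad \lambda_q=\int p\,d\bar q,\qquad
r_q=\frac{\E[\theta\bar q(\theta)]}{\sigma\sigma_q},\qquad
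\rho=r_{\qtr}=\frac{\E\theta^2}{\sigma^2}.
\]
So $r_q$ is the correlation between a deployed weight and a training weight. We
have $\lambda_q>0$, $\lambda_{\qtr}=1$, and $0<r_q\le\sqrt\rho<1$ by
Cauchy--Schwarz. Define
\[
K_q(t)=(\lambda_qt+1)\kappa_0(r_qt)+\sigma\sigma_q\kappa_1(r_qt),\qquad K=K_{\qtr},
\]
with eigenvalues $u_k^q$ and $u_k$. For binary weights, $K$ is the NTK of the quasi
neural network. Finally, let
\begin{equation}\label{eq:param}
\tau=\operatorname{arccosh}\frac1\rho,\qquad
\tau_q=\operatorname{arccosh}\frac1{r_q},\qquad
R=e^{\tau-\tau_q},\qquad \gamma=1-\frac{\tau_q}{\tau}.
\end{equation}
Since $\cosh2\tau_q=2/r_q^2-1\ge2/\rho-1>\cosh\tau$, we always have $2\tau_q>\tau$,
that is, $\gamma<1/2$.

\subsection{The infinite-width limit}
In the standard scheme, let $\bar Z,Z_q,\xi_0,\xi_1,\dots$ be centered, jointly
Gaussian fields on the sphere. With $t=\ip{x}{x'}$, the covariances of $\bar Z$ and
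$Z_q$ are $\sigma^2\kappa_1(\rho t)$ and $\sigma_q^2\kappa_1(t)$, and their cross
covariance is $\sigma\sigma_q\kappa_1(r_qt)$. Each $\xi_s$ is independent of
everything else and has covariance $\sigma^2(\kappa_1(t)-\kappa_1(\rho t))$. In the
paired scheme all these fields are zero.

\begin{theorem}\label{thm:limit}
Fix $T$, the examples, the step sizes and finitely many test points. As
$n,m\to\infty$, the averaged and deployed networks converge jointly in law at these
points to
\begin{equation}\label{eq:limit}
\bar f_T=\bar Z-\sum_{s<T}g_sK(\ip{\cdot}{x_s}),\qquad
f_T^q=Z_q-\sum_{s<T}g_sK_q(\ip{\cdot}{x_s}),
\end{equation}
where $g_s=\eta_s\ell'(\bar f_s(x_s)+\xi_s(x_s),y_s)$.
\end{theorem}

The proof is in Appendix~\ref{app:limit}. From now on we call $\bar f_T$ the quasi
neural network. The coefficients $g_s$ are fitted for one kernel and then used with
another.

\subsection{Deployment as harmonic continuation}

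\begin{lemma}\label{lem:spec}
All $u_k^q$ are positive. There are an integer $k_0\ge2$ and functions $A_\pm^q$,
holomorphic on $\Re k\ge k_0$, such that
\[
u_k^q=e^{-\tau_qk}\,k^{-(d+1)/2}A^q_\pm(k)
\qquad\text{for integers }k\ge k_0\text{ with }(-1)^k=\pm1 .
\]
On this half-plane $|A^q_\pm-c^q_\pm|\le c^q_\pm/2$, and $A^q_\pm(k)\to c^q_\pm>0$
as $|k|\to\infty$. Moreover $c^q_+/c^q_-=\lambda_q/r_q$.
\end{lemma}

The proof is in Appendix~\ref{app:spec}. Exponential decay of $u_k$ is the main
theorem of \cite{zyw}. We need the exact base
$e^{-\tau}=\rho/(1+\sqrt{1-\rho^2})$. The value $\rho/2$ obtained in their appendix
is its first-order term for small $\rho$.

\begin{theorem}\label{thm:cont}
Let $M_k=u_k^q/u_k$ and $M=\sum_kM_k\Pi_k$. Then $M_k\asymp R^k$, and
\[
f_T^q=M\bar f_T+\Xi,\qquad \Xi=Z_q-M\bar Z .
\]
The field $\Xi$ does not depend on $T$, the data, the loss or the step sizes, and
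$\sup_x\E\,\Xi(x)^2<\infty$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:spec} gives $M_k\asymp R^k$. The identity follows from
\eqref{eq:limit}, because $M$ maps $K(\ip{\cdot}{x})$ to $K_q(\ip{\cdot}{x})$. If a
random function $h$ satisfies $\E\|\Pi_kh\|^2\le C^2N_ku_k$ for all $k$, then
Minkowski's inequality and $2\tau_q>\tau$ give
\begin{equation}\label{eq:noise}
(\E\|Mh\|_\infty^2)^{1/2}\le C\sum_kN_ku_k^q/\sqrt{u_k}<\infty .
\end{equation}
This applies to $h=\bar Z$, since $K(t)-\sigma^2\kappa_1(\rho t)$ has nonnegative
Taylor coefficients.
\end{proof}

We call $q$ \emph{unstable} if $r_q>\rho$. This is equivalent to $R>1$, to
$\gamma>0$, and to unboundedness of $M$.

\begin{remark}
The latent rule has $r_q=\sqrt\rho$, so it is always unstable. If $\qtr$ and $q$
both take values $\pm1$, then $\E(q-\theta)^2=1+\rho-2r_q$. Hence a binary rule is
unstable \emph{if and only if its mean squared weight error is smaller than that of
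stochastic rounding}. Sign rounding is unstable for every $p$, because
$\E|\theta|>\E\theta^2$.
\end{remark}

\section{Generalization of the deployed network}

The results of this section hold for both schemes unless one is named. Complete
proofs are in Appendix~\ref{app:gen}.

\subsection{Arbitrary training data}

\begin{theorem}\label{thm:trade}
Let $q$ be unstable and let $f^*:\S^{d-1}\to\{-1,1\}$ be measurable and not a.e.\
constant. There is $c>0$ such that the following holds almost surely, for all
examples, losses, step sizes and $T$. If
$\varepsilon:=\|\bar f_T-f^*\|^2\le c$, then
\[
\|f_T^q-f^*\|\ge e^{c/\varepsilon}-\|\Xi\|-1 .
\]
\end{theorem}

No choice of data or stopping time escapes this bound. The order $1/\varepsilon$ in
the exponent cannot be improved (Remark~\ref{rem:sharp}).

\subsection{Rate of divergence under SGD}

For the rest of the section we consider the following procedure.
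\begin{assumption}\label{ass:sgd}
The examples are i.i.d., $x$ is uniform on the sphere, $\E y^2<\infty$ and
$f^*(x)=\E[y\,|\,x]$. The loss is $\frac12(f-y)^2$ and the step size is a constant
$0<\eta\le1/(2K(1))$.
\end{assumption}
Let $\nu^2=\E(y-f^*(x))^2+\E\xi_0(x)^2$ be the sum of the label noise and the
rounding noise.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass:sgd}:
\begin{enumerate}
\item[(a)] $\limsup_T\E\|\bar f_T-f^*\|^2\le2\eta K(1)\nu^2$.
\item[(b)] If $q$ is not unstable, then $\sup_T\E\|f_T^q-f^*\|^2<\infty$.
\item[(c)] If $q$ is unstable and $f^*$ is not a.e.\ equal to a real analytic
function, then
\[
\limsup_{T\to\infty}\frac{\log\E\|f_T^q-f^*\|^2}{\log T}=2\gamma .
\]
\end{enumerate}
\end{theorem}

Part (c) applies even to infinitely differentiable targets with exact labels. Every
example is used once, and the variance of $f_T^q$ stays bounded
(Lemma~\ref{lem:var}). The divergence therefore comes entirely from the bias.

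\subsection{Predicted labels}

A large squared error would be harmless for classification if it only inflated the
margins. The next two theorems rule this out.

\begin{theorem}\label{thm:osc}
Let Assumption~\ref{ass:sgd} hold and let $q$ be unstable. Suppose that $f^*$ is
constant near $x$ and constant near $-x$, and that its value near $x$ differs from
its mean over the sphere. Then for every $\gamma'\in(0,\gamma)$, almost surely,
\[
\limsup_{T\to\infty}T^{-\gamma'}f_T^q(x)=+\infty,\qquad
\liminf_{T\to\infty}T^{-\gamma'}f_T^q(x)=-\infty .
\]
\end{theorem}

If the two classes of a noiseless problem are nonempty open sets whose union has
full measure, then almost every $x$ satisfies the hypothesis, however far it lies
from the decision boundary.

\begin{proofs}
After Poissonizing time, the Mellin transform of $\E f_T^q(x)$ is a Gamma factor
times the Dirichlet series $\sum_kM_ku_k^s\,\Pi_kf^*(x)$. This series has a
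singularity on the line $\Re s=\gamma$. Because $f^*$ is constant near $\pm x$, it
has none on the real interval $(0,1)$. By Landau's theorem, this is incompatible
with a one-sided bound of order $T^{\gamma'}$.
\end{proofs}

For a half-space we can compute the limiting error, and we state the result for the
finite networks themselves. Let $\mathrm{err}^q_{T,n,m}=\P(yf(x)\le0)$ for the
deployed network on a fresh example, where the probability includes all randomness
of training. Define $\overline{\mathrm{err}}_{T,n,m}$ in the same way for the
averaged network.

\begin{theorem}\label{thm:half}
Let Assumption~\ref{ass:sgd} hold with $y=\sign\ip{e}{x}$ for a unit vector $e$. For
every unstable $q$,
\[
\lim_{T\to\infty}\limsup_{n,m\to\infty}\Big|\mathrm{err}^q_{T,n,m}-\frac12\Big|=0,
\qquad\text{whereas}\qquad
\limsup_{T\to\infty}\limsup_{n,m\to\infty}\overline{\mathrm{err}}_{T,n,m}\le2\eta K(1).
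\]
In the paired scheme, a single stochastic rounding satisfies
$\lim_T\limsup_{n,m}\mathrm{err}^{\qtr}_{T,n,m}=0$.
\end{theorem}

\begin{proofs}
At time $T$ the quasi neural network has learned the degrees up to about
$k_T\approx\tau^{-1}\log T$. The factor $R^k$ makes the last few of them dominate
the deployed function. That function is a wave of frequency $k_T$ with a slowly
varying envelope, and its sign becomes independent of the label.
\end{proofs}

\section{Numerical values of the exponent}

The values in this section are evaluations of \eqref{eq:param}; we report no
experiments. Let $\theta$ be uniform and train with stochastic rounding to a grid of
$2^b$ points, so that $\delta=2/(2^b-1)$. Stochastic and nearest rounding give
weights with the same law, with second moment $1/3+\delta^2/6$. For nearest rounding
$\E(q-\theta)^2=\delta^2/12$, and hence $\E[\theta q]=1/3+\delta^2/24$. Therefore
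\[
\cosh\tau=1+\frac{\delta^2}2,\qquad
\cosh\tau_{\rm nearest}=\frac{8+4\delta^2}{8+\delta^2},\qquad
\cosh\tau_{\rm latent}=\sqrt{1+\frac{\delta^2}2}.
\]
Both rules are unstable at every bit width. As Table~\ref{tab:exp} shows, more bits
bring $R$ close to $1$ but do not bring $\gamma$ close to $0$. The gain per degree
falls, and the number of degrees learned per unit of $\log T$ rises in proportion.

\begin{table}[h]
\centering
\caption{Continuation radius and divergence exponent for uniform initialization.}
\label{tab:exp}
\medskip
\begin{tabular}{c|cc|cc}
\hline
 & \multicolumn{2}{c|}{Nearest rounding} & \multicolumn{2}{c}{Latent weights}\\
Bits & $R$ & $\gamma$ & $R$ & $\gamma$\\
\hline
1 & 1.562 & 0.253 & 1.852 & 0.350\\
2 & 1.105 & 0.153 & 1.221 & 0.304\\
4 & 1.018 & 0.135 & 1.040 & 0.293\\
$\to\infty$ & $1$ & $1-\sqrt3/2$ & $1$ & $1-1/\sqrt2$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

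In the kernel regime, the regularization found in \cite{zyw} belongs to the rounding
noise, and the noise has to be kept at test time. Paired neurons with shared seeds
allow this with a single binary network. Our results are asymptotic and do not
contradict the good accuracy reported in \cite{bc}. Two questions remain.
\begin{enumerate}
\item When does the instability begin? Our constants depend on $d$ and on the bit
width. In high dimension only low degrees are learned in a feasible time, so the
onset may be very late. We also do not bound the width needed for a given $T$.
\item Does feature learning remove the instability? If the latent weights move far
enough to accumulate at grid points, stochastic and nearest rounding nearly
coincide. This cannot happen in the regime studied here.
\end{enumerate}

\appendix

\section{Infinite-width limit}\label{app:limit}

Auxiliary symbols in the appendices are local to each proof.

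\subsection{Uniform linearization}

Use the standard scheme, and run $T$ steps on inputs $x_0,\dots,x_{T-1}$ with
prescribed signals $g\in[-B,B]^T$. Then make pass number $T$, with rule $q$ and
input $x_T$, and call its output $Y(g)$. The same seeds are used for all $g$.

\begin{lemma}\label{lem:lin}
As $n,m\to\infty$,
$\ \sup_g\big|Y(g)-Y(0)+\sum_{s<T}g_sK_q(\ip{x_T}{x_s})\big|\to0$ in probability.
\end{lemma}

\begin{proof}
Here $\theta_{ij}$ and $a_j$ denote initial values, $\epsilon=(mn)^{-1/2}$, and
$t_s=\ip{x_T}{x_s}$. Constants may depend on $T$ and $B$. Let $Q^t_{ij}(\cdot)$ be
the rule of pass $t$ with the seed of entry $(i,j)$ inserted, and let $z_j^t$ be the
preactivation in that pass. Put
\[
\zeta_j^t=n^{-1/2}\sum_iQ^t_{ij}(\theta_{ij})\ip{\omega_i}{x_t},\qquad
\chi_j^t=\one\{\zeta_j^t>0\}.
\]
Given $\omega$, the columns $j$ are i.i.d. For almost every sequence $(\omega_i)$,
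the vector $(\zeta_j^t)_t$ has bounded moments, and by Lindeberg's theorem it tends
to a centered Gaussian vector. The coordinates $s<T$ and $T$ of the limit have
variances $\sigma^2$ and $\sigma_q^2$ and correlation $r_qt_s$. By Chebyshev's
inequality, averages over $j$ of the functions of $(a_j,\zeta_j)$ used below
converge in probability to their Gaussian expectations.

For any rule and $h>0$ we have
$\E[q(\theta+h,U)-q(\theta,U)]=\int\P(v-h\le\theta<v)\,d\bar q(v)$, and similarly
for $h<0$. Since $d\bar q$ has no atom at $\pm1$,
\begin{equation}\label{eq:slope}
\E[q(\theta+h,U)-q(\theta,U)]=\lambda_qh+o(h),
\end{equation}
and the left side is at most $C|h|$ in absolute value for all $h$.

\emph{Step 1: envelopes.} Let $B_j=(\sqrt2TB+1)(1+|a_j|)$,
$h_{ij}=\epsilon B_j|\omega_i|$, and
\[
D_{ij}=\sum_{t\le T}\big[Q^t_{ij}(\theta_{ij}+h_{ij})-Q^t_{ij}(\theta_{ij}-h_{ij})\big],
\qquad E_j=\frac{B_j}{\sqrt m}+\frac1{\sqrt n}\sum_i|\omega_i|D_{ij}.
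\]
Given $(\omega,a)$, the $D_{ij}$ are independent, lie in $[0,2T+2]$, and have means
at most $Ch_{ij}$. Hence
\begin{equation}\label{eq:env}
\E[(1+a_j^2)E_j^2]\le C(\epsilon+1/m)\to0 .
\end{equation}
Suppose that no output weight has yet moved by more than $1$. Then the updates of
$\theta_{ij}$ have total size at most $h_{ij}$, and those of $b_j$ have total size
at most $B_j/\sqrt m$. It follows that $|z_j^t-\zeta_j^t|\le E_j$, and that after
the next step every output weight has moved by at most
\[
\alpha=B\sqrt{2/m}\,\max_j\sum_t(|\zeta_j^t|+E_j).
\]
The fourth moments of $\zeta_j^t$ and \eqref{eq:env} give $\alpha=o_P(1)$. By
induction, on the event $\alpha\le1$ all these bounds hold for all $t$ and all $g$.
We obtain
\begin{equation}\label{eq:split}
Y(g)-Y(0)=-\sum_sg_s\frac2m\sum_j\psi(z_j^s)\psi(z_j^T)
+\sqrt{\frac2m}\sum_ja_j\big[\psi(z_j^T)-\psi(\zeta_j^T)\big].
\end{equation}
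By \eqref{eq:env}, the first term tends to
$-\sum_sg_s\sigma\sigma_q\kappa_1(r_qt_s)$, uniformly in $g$.

\emph{Step 2: gate changes and clipping are negligible.} Outside the event
$\mathcal B_j=\{\min_t|\zeta_j^t|\le E_j\}$, the gates of neuron $j$ equal
$\chi_j^t$ for all $t$ and $g$. Let the subscript $j\setminus i$ indicate that the
$i$-th summand is omitted, and put
\[
\mathcal B_{ij}=\Big\{\min_t|\zeta^t_{j\setminus i}|\le
E_{j\setminus i}+(2T+3)|\omega_i|/\sqrt n\Big\},\qquad
\mathcal C_{ij}=\{|\theta_{ij}|\ge1-h_{ij}\}.
\]
Then $\mathcal B_j\subset\mathcal B_{ij}$, and outside $\mathcal B_{ij}$ omitting
the $i$-th summand changes no $\chi_j^t$. The event $\mathcal B_{ij}$ does not
involve $\theta_{ij}$ or its seeds. Its probability tends to $0$ by \eqref{eq:env}
and the Gaussian limit. Outside $\mathcal C_{ij}$ the weight $\theta_{ij}$ is never
clipped. Continuity of the mean rules at $\pm1$ gives
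$\E[D_{ij}\one_{\mathcal C_{ij}}|\omega,a]\le h_{ij}\varpi(h_{ij})$, for a bounded
function $\varpi$ with $\varpi(0+)=0$. Since $\epsilon^2mn=1$,
\begin{equation}\label{eq:bad}
\epsilon\sum_{i,j}\E\big[|a_j||\omega_i|D_{ij}\one_{\mathcal B_{ij}\cup\mathcal C_{ij}}\big]
\le C\,\E\big[B_1^2|\omega_1|^2(\one_{\mathcal B_{11}}+\varpi(h_{11}))\big]\to0 .
\end{equation}
Also $m^{-1}\sum_j|a_j|B_j\one_{\mathcal B_j}=o_P(1)$. Thus, uniformly in $g$ and up
to $o_P(1)$, the second term of \eqref{eq:split} is a sum of two parts. The biases
contribute $-\sum_sg_s\frac2m\sum_ja_j^2\chi_j^s\chi_j^T$, which tends to
$-\sum_sg_s\kappa_0(r_qt_s)$. The latent weights contribute
\[
S(g,e)=\epsilon\sum_{i,j}A_{ij}\big[Q^T_{ij}\big(\theta_{ij}+\epsilon(V_{ij}(g)+e_{ij})\big)-Q^T_{ij}(\theta_{ij})\big],
\]
where
\[
A_{ij}=\sqrt2a_j\chi_j^T\ip{\omega_i}{x_T},\qquad
V_{ij}(g)=-\sqrt2a_j\sum_sg_s\chi_j^s\ip{\omega_i}{x_s}.
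\]
The errors $e_{ij}$ come from the motion of $a_j$ and satisfy
$|e_{ij}|\le C\alpha|\omega_i|$. We take $e_{ij}=0$ on
$\mathcal B_j\cup\mathcal C_{ij}$, where both the true summand and its replacement
are controlled by \eqref{eq:bad}.

\emph{Step 3: bracketing.} Fix $g$ and $\varkappa\in[-1,1]$, and put
$e^\varkappa_{ij}=\varkappa\,\sign(A_{ij})(1+|a_j|)|\omega_i|$. Column $j$
contributes at most $\sqrt{2/m}|a_j|E_j$ to $S(g,e^\varkappa)$ in absolute value. By
\eqref{eq:env}, the variance of $S(g,e^\varkappa)$ given $\omega$ tends to $0$ in
probability.

To compute the conditional mean, replace the gates in summand $(i,j)$ by those of
$\zeta_{j\setminus i}$. This costs $o(1)$ in $L^1$ by \eqref{eq:bad}. Integrate out
$\theta_{ij}$ and its seed using \eqref{eq:slope} and dominated convergence, and
then restore the gates. Since $n^{-1}\sum_i\omega_i\omega_i^\top\to I_d$, we get
\begin{align*}
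S(g,e^\varkappa)&=\frac{\lambda_q}n\sum_i\E\big[A_{i1}(V_{i1}(g)+e^\varkappa_{i1})\,\big|\,\omega\big]+o_P(1)\\
&=-\lambda_q\sum_sg_st_s\kappa_0(r_qt_s)+O(\varkappa)+o_P(1).
\end{align*}
Now let $\varkappa>0$ and take a finite $c\varkappa$-net of $[-B,B]^T$, with $c$
small. Suppose that $\alpha\le c\varkappa$ and that $\hat g$ is the net point
nearest to $g$. Monotonicity of the rule gives
$S(\hat g,e^{-\varkappa})\le S(g,e)\le S(\hat g,e^\varkappa)$. Letting
$\varkappa\to0$ proves uniform convergence. The three contributions add up to
$-\sum_sg_sK_q(t_s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

Consider first the standard scheme. Given the hidden layer, the outputs of finitely
many passes of the untrained network are Gaussian. Their conditional covariances
$\frac2m\sum_j\psi(\zeta_j)\psi(\zeta'_j)$ converge as in the preceding proof. So
these outputs converge jointly in law to the values of $\bar Z+\xi_s$ for the
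training passes, and of $Z_q$ for the deployed pass.

Suppose that $g_0,\dots,g_{s-1}$ converge jointly with these outputs. They are then
tight, so the uniformity in Lemma~\ref{lem:lin} allows us to substitute them. Hence
the output of pass $s$ converges to $\bar f_s(x_s)+\xi_s(x_s)$, and $g_s$ converges
by continuity of $\ell'$. Induction on $s$, followed by one more use of the lemma at
each test point, gives the limit $f_T^q$.

For the averaged network, make $N$ further passes with $\qtr$ and no updates. Their
mean converges to $\bar f_T$ plus a centered term of variance at most $1/N$. Given
the trained parameters, one pass has variance at most
$(\frac2m\sum_ja_j(T)^2)(\frac1n\sum_i|\omega_i|^2)=O_P(1)$, because the neurons are
rounded independently and $\psi$ is $1$-Lipschitz. So this mean differs from the
averaged network by $O_P(N^{-1/2})$. Let $N\to\infty$.

In the paired scheme, each half is a standard network of width $m/2$ whose output
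and signals are both multiplied by $1/\sqrt2$. Apply Lemma~\ref{lem:lin} to each
half. The untrained outputs cancel exactly, and each half contributes $K_q/2$. The
rest of the argument is the same, with a factor $2$ in the variance bound.\qed

\section{Proof of Lemma~\ref{lem:spec}}\label{app:spec}

In this section $r,\lambda,\tau$ stand for $r_q,\lambda_q,\tau_q$, and
$\mu=\sigma\sigma_q$. The arcsine series gives
$\kappa_0^{(l)}(0)=2^{l-1}\Gamma(l/2)^2/\pi^2$ for odd $l$. Since
$\kappa_1'=\kappa_0$, for $l\ge2$ we have
\[
\frac{K_q^{(l)}(0)}{2^l}=\frac{r^l}{2\pi^2}\times
\begin{cases}
\Gamma(\frac l2)^2,&l\text{ odd},\\[1mm]
\frac\lambda r\Gamma(\frac{l+1}2)\Gamma(\frac{l-1}2)
+\frac12(\frac\lambda r+\mu)\Gamma(\frac{l-1}2)^2,&l\text{ even}.
\end{cases}
\]
Also $K_q(0)$ and $K_q'(0)$ are positive, so all eigenvalues are positive. Define
\[
I_{a,b}(k)=\sum_{j\ge0}\frac{\Gamma(k/2+a+j)\,\Gamma(k/2+b+j)}{j!\,\Gamma(k+d/2+j)}\,r^{k+2j}.
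\]
By \eqref{eq:eig}, for $k\ge2$,
\begin{equation}\label{eq:comb}
\frac{2\pi^2u_k^q}{\Gamma(d/2)}=
\begin{cases}
I_{0,0}(k),&k\text{ odd},\\
\frac\lambda rI_{1/2,-1/2}(k)+\frac12(\frac\lambda r+\mu)I_{-1/2,-1/2}(k),&k\text{ even}.
\end{cases}
\end{equation}
Write $\Gamma(k/2+b+j)/\Gamma(k+d/2+j)$ as a Beta integral and sum the binomial
series. This gives
\[
I_{a,b}(k)=\frac{\Gamma(k/2+a)}{\Gamma(k/2+d/2-b)}\int_0^1J(v)^{k/2}W_{a,b}(v)\,dv,
\]
where
\[
J(v)=\frac{r^2v(1-v)}{1-r^2v},\qquad
W_{a,b}(v)=\frac{v^{b-1}(1-v)^{d/2-b-1}}{(1-r^2v)^a}.
\]
This expression is holomorphic for $\Re k>1$. The equation $J(v)=w$ has the roots
\[
v_\pm=\tfrac12\Big(1+w\pm\sqrt{(e^{-2\tau}-w)(e^{2\tau}-w)}\Big).
\]
In particular $J$ attains its maximum $e^{-2\tau}$ at $v_*=(1+e^{-2\tau})/2$.
Substituting $w=e^{-2(\tau+y)}$ turns the integral into
\[
e^{-\tau k}\int_0^\infty e^{-ky}\phi(y)\,dy,\qquad
\phi(y)=\frac d{dy}\int_{v_-}^{v_+}W_{a,b}(v)\,dv .
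\]
Near $y=0$, the inner integral is an odd analytic function of $\sqrt y$. So
$\phi(y)=y^{-1/2}\phi_0(y)$, where $\phi_0$ is smooth on $[0,\infty)$ and
$\phi_0(0)=c_rW_{a,b}(v_*)$ for a constant $c_r>0$ that depends only on $r$. The
functions $v_-$ and $1-v_+$ are analytic in $w$ with simple zeros at $w=0$. Hence
$\phi_0$ and $\phi_0'$ grow at most exponentially.

It follows that $\phi(y)-\phi_0(0)y^{-1/2}$ vanishes at $0$ and has derivative
$O(y^{-1/2}e^{Cy})$. An integration by parts gives
\[
\int_0^\infty e^{-ky}\phi(y)\,dy=\phi_0(0)\sqrt{\pi/k}+O(1/|k|)
\]
uniformly for $\Re k\ge C+1$. By Stirling's formula,
\[
I_{a,b}(k)=c_rW_{a,b}(v_*)\,e^{-\tau k}(k/2)^{a+b-d/2}\sqrt{\pi/k}\,(1+o(1))
\]
as $|k|\to\infty$ in this half-plane. Finally $v_*(1-r^2v_*)=1-v_*$, so
$W_{1/2,-1/2}(v_*)=W_{0,0}(v_*)$. Insert these facts in \eqref{eq:comb} and take
$k_0$ large.\qed

\section{Generalization}\label{app:gen}

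\subsection{Proof of Theorem~\ref{thm:trade}}

We first show that there is $c_0>0$ with
\begin{equation}\label{eq:tail}
\|\Pi_{\ge k}f^*\|^2\ge c_0/k\qquad\text{for all }k\ge1 .
\end{equation}
The argument adapts \cite{ko}. Let $h$ be a $\pm1$-valued function on a circle, with
variance $V$, and put $L=\sum_{|l|\ge k}|\hat h_l|^2$. The function
\[
D(\varphi)=\|h(\cdot+\varphi)-h\|^2=4\sum_l|\hat h_l|^2\sin^2(l\varphi/2)
\]
is four times a probability of disagreement, so it is subadditive. For
$|\varphi|\le1/k$ and $|l|<k$ we have $\sin^2(l\varphi)\ge3\sin^2(l\varphi/2)$.
Therefore
\[
2D(\varphi)\ge D(2\varphi)\ge3(D(\varphi)-4L),
\]
that is, $D(\varphi)\le12L$. By subadditivity $D\le48kL$ on $[-\pi,\pi]$. The mean
of $D$ is $2V$, so $L\ge V/(24k)$.

Now restrict $f^*$ to a uniformly random great circle. The restriction of
$\Pi_{<k}f^*$ is a trigonometric polynomial of degree less than $k$. Averaging over
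the circle gives $\|\Pi_{\ge k}f^*\|^2\ge\E V/(24k)$. Two independent uniform points
on a random great circle have a joint law equivalent to the product measure on the
sphere. Since $f^*$ is not a.e.\ constant, $\E V>0$, which proves \eqref{eq:tail}.

Since $\bar f_T$ is continuous, $\varepsilon>0$. Take
$k=\lfloor c_0/(4\varepsilon)\rfloor$. By \eqref{eq:tail},
$\|\Pi_{\ge k}\bar f_T\|\ge2\sqrt\varepsilon-\sqrt\varepsilon$. Hence
$\|M\bar f_T\|\ge c_1R^k\sqrt\varepsilon\ge e^{c/\varepsilon}$ whenever
$\varepsilon\le c$, if $c$ is small enough. Now apply Theorem~\ref{thm:cont}.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{lemma}\label{lem:var}
Under Assumption~\ref{ass:sgd}, Theorem~\ref{thm:rate}(a) holds,
\begin{equation}\label{eq:mean}
F_T:=\E f_T^q=\sum_kM_k\big(1-(1-\eta u_k)^T\big)\Pi_kf^*,
\end{equation}
and $\Var f_T^q(x)\le C$ for a constant independent of $T$, $x$ and $\eta$.
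\end{lemma}

\begin{proof}
Let $\varepsilon_s=\bar f_s(x_s)+\xi_s(x_s)-y_s$ and
$\mathcal E_s=\E\|\bar f_s-f^*\|^2$, so that $\E\varepsilon_s^2=\mathcal E_s+\nu^2$.
Let $\Delta_s$ be $\varepsilon_sK(\ip{\cdot}{x_s})$ minus its conditional mean given
$\bar Z$ and the earlier steps. Then
\[
\Pi_k(\bar f_{s+1}-f^*)=(1-\eta u_k)\Pi_k(\bar f_s-f^*)-\eta\,\Pi_k\Delta_s .
\]
Taking expectations and using Theorem~\ref{thm:cont} gives \eqref{eq:mean}. The
$\Delta_s$ are martingale differences, and
$\|\Pi_kK(\ip{\cdot}{x})\|^2=N_ku_k^2$ for every $x$. Hence
\begin{equation}\label{eq:var}
\E\|\Pi_k(\bar f_T-\E\bar f_T)\|^2\le N_ku_k\Big[(1-\eta u_k)^{2T}
+\eta\sum_{s<T}\eta u_k(1-\eta u_k)^{2(T-1-s)}(\mathcal E_s+\nu^2)\Big].
\end{equation}
The weights $\eta u_k(1-\eta u_k)^{2i}$, $i\ge0$, have sum at most $1$. Summing over
$k$ and adding the squared bias gives
\[
\mathcal E_T\le\|f^*\|^2+K(1)+\tfrac12\max_{s<T}(\mathcal E_s+\nu^2).
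\]
By induction, $\mathcal E_T+\nu^2\le2(\|f^*\|^2+K(1)+\nu^2)$. The bracket in
\eqref{eq:var} is therefore bounded. The variance bound follows from
\eqref{eq:noise} and $f_T^q-F_T=M(\bar f_T-\E\bar f_T)+\Xi$.

All $u_k$ are positive, so the bias of $\bar f_T$ tends to $0$. Put
$\mathcal E=\limsup_T\mathcal E_T$. Dominated convergence in \eqref{eq:var} gives
$\mathcal E\le\eta K(1)(\mathcal E+\nu^2)$, which implies (a).
\end{proof}

By the lemma, $\E\|f_T^q-f^*\|^2=\|F_T-f^*\|^2+O(1)$. If $q$ is not unstable, then
$M$ is bounded, which proves (b).

For (c), let $s\in(\gamma,1)$. We have $1-(1-\eta u_k)^T\le(\eta Tu_k)^s$, and
$M_ku_k^s$ is bounded by Lemma~\ref{lem:spec}. So $\|F_T\|=O(T^s)$. Conversely, take
$T=\lceil1/(\eta u_k)\rceil$. Then $\log T\sim\tau k$ and
$\|F_T\|\ge(1-1/e)M_k\|\Pi_kf^*\|$. Since $\log R=\gamma\tau$, \eqref{eq:nonan}
shows that $\|F_T\|\ge T^{\gamma-o(1)}$ along a subsequence.\qed

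\subsection{Proof of Theorem~\ref{thm:osc}}

We use two classical results.

\emph{Landau's theorem} \cite[Lemma 15.1]{mv}. Let $h\ge0$ be continuous, and
suppose that $\int_1^\infty h(t)t^{-s-1}dt$ has finite abscissa of convergence
$s_0$. Then the function it defines is singular at the real point $s_0$.

\emph{P\'olya's theorem} \cite[Theorem XXIX]{lev}. Suppose that $\Lambda_k/k$ has a
positive finite limit and that $\liminf_k(\Lambda_{k+1}-\Lambda_k)>0$. If
$\sum_kc_ke^{-\Lambda_ks}$ has finite abscissa of convergence $s_0$, then its sum
has a singularity on the line $\Re s=s_0$.

Put $\beta_k=\Pi_kf^*(x)$, which grows at most polynomially, and
\[
D(s)=\sum_kM_k\beta_ku_k^s .
\]

\emph{Step 1: $D$ has a singularity on $\Re s=\gamma$.} Let $f^\sharp$ be the
average of $f^*$ over the orthogonal maps that fix $x$. It is constant near $x$,
with a value different from its mean, so it is not real analytic. We have
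$\|\Pi_kf^\sharp\|=|\beta_k|/\sqrt{N_k}$, so \eqref{eq:nonan} gives
$\limsup_k|\beta_k|^{1/k}=1$. By Lemma~\ref{lem:spec}, the abscissa of convergence
of $D$ is $\gamma$. The same lemma shows that $u_k/u_{k+1}$ tends to $e^\tau/\rho$
along even $k$, and to $e^\tau\rho=e^\tau/\cosh\tau$ along odd $k$. Both limits
exceed $1$. So P\'olya's theorem applies with $\Lambda_k=-\log u_k$.

\emph{Step 2: $D$ continues holomorphically along the interval $(0,1)$.} Let $f^*$
be constant on each of the caps of angular radius $\varphi_0$ about $x$ and $-x$,
and let $c$ be its value on the first cap. For $|z|<1$, Poisson's formula gives
\[
H(z):=\sum_k\beta_kz^k=c+\int_{\S^{d-1}}
\frac{(1-z^2)(f^*(x')-c)}{(1-2z\ip{x}{x'}+z^2)^{d/2}}\,dx' .
\]
Only points $x'$ at an angle $\varphi\ge\varphi_0$ from $x$ contribute, and the
quadratic in the denominator equals $(1-ze^{i\varphi})(1-ze^{-i\varphi})$. So $H$
extends holomorphically to the star-shaped domain
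\[
\Omega=\{|z|<1\}\cup\{|\arg z|<\varphi_0\}.
\]
The same holds for $H(-z)$, which is the corresponding series at $-x$. Choose $k_0$
so that Lemma~\ref{lem:spec} holds for both $q$ and $\qtr$. Applying $(z\,d/dz)^2$
to $\frac12(H(z)\pm H(-z))$ and removing finitely many terms shows that
\[
H_\pm(z)=\sum_{k>k_0,\ (-1)^k=\pm1}k^2\beta_kz^k
\]
is holomorphic on $\Omega$. It is $O(|z|^{k_0+1})$ near $0$.

Let $z=e^{-\tau(s-\gamma)}$. For $k>k_0$, Lemma~\ref{lem:spec} gives
$M_ku_k^s=z^k\mu_\pm(k,s)$, where
\[
\mu_\pm(k,s)=k^{-s(d+1)/2}A_\pm^q(k)\,A_\pm^{\qtr}(k)^{s-1}.
\]
This function is holomorphic and bounded in $\Re k\ge k_0$, locally uniformly in
$\Re s>0$. By Cauchy's formula, for $k>k_0$,
\[
\frac{\mu_\pm(k,s)}{k^2}=\int_0^\infty e^{-ky}\phi_\pm(y,s)\,dy,\qquad
\phi_\pm(y,s)=\frac1{2\pi i}\int_{\Re l=k_0}e^{ly}\,\frac{\mu_\pm(l,s)}{l^2}\,dl .
\]
Here $\phi_\pm$ is holomorphic in $s$ and $|\phi_\pm|\le Ce^{k_0y}$, locally
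uniformly in $s$. For $\Re s>\gamma$, Fubini's theorem gives
\[
D(s)=\sum_{k\le k_0}M_k\beta_ku_k^s
+\sum_\pm\int_0^\infty\phi_\pm(y,s)H_\pm(ze^{-y})\,dy .
\]
The integrands are $O(e^{-y})$, locally uniformly for $\Re s>0$ and
$|\Im s|<\varphi_0/\tau$. So the right side continues $D$ to this half-strip.

\emph{Step 3: there is no one-sided bound.} Suppose that
$F_T(x)\le C(1+T)^{\gamma'}$ for all $T$. Averaging \eqref{eq:mean} over a Poisson
number of steps with mean $t/\eta$ gives
\[
\tilde F(t)=\sum_kM_k\beta_k(1-e^{-tu_k}).
\]
By Jensen's inequality, $h(t)=C't^{\gamma'}-\tilde F(t)$ is nonnegative for $t\ge1$
if $C'$ is large. For $\gamma<\Re s<1$, termwise integration is justified by
absolute convergence, and it gives
\begin{equation}\label{eq:mellin}
\int_1^\infty h(t)t^{-s-1}dt=\frac{C'}{s-\gamma'}-\frac{\Gamma(1-s)}sD(s)
+\int_0^1\tilde F(t)t^{-s-1}dt .
\end{equation}
The last integral is holomorphic for $\Re s<1$, because $\tilde F(t)=O(t)$. By Step
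2, the right side is holomorphic near every point of $(\gamma',1)$. By Landau's
theorem, the left side converges for $\Re s>\gamma'$. The Gamma function has no
zeros, so \eqref{eq:mellin} continues $D$ to the whole strip $\gamma'<\Re s<1$. This
contradicts Step 1.

Hence there are deterministic times $T_j\to\infty$ with
$F_{T_j}(x)\ge jT_j^{\gamma'}$. By Lemma~\ref{lem:var} and Chebyshev's inequality,
$\P(f^q_{T_j}(x)<jT_j^{\gamma'}/2)\le C/j^2$. The Borel--Cantelli lemma gives the
first claim. The second follows by applying the same argument to $-F_T$.\qed

\subsection{Proof of Theorem~\ref{thm:half}}

\emph{Step 1: harmonics of the half-space.} Write $\ip{e}{x}=\sin\varphi$ with
$|\varphi|\le\pi/2$, and put $\alpha=(d-2)/2$. The density of $\varphi$ is
proportional to $\cos^{2\alpha}\varphi$. Only odd degrees occur in
$f^*=\sign\,\varphi$. For odd $k$, let $Y_k(\varphi)$ be the zonal harmonic of
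degree $k$ with unit norm in $L^2(\cos^{2\alpha}\varphi\,d\varphi)$ and with
$Y_k'(0)>0$. Darboux's formula \cite[Theorem 8.21.8]{szego} states that
\[
\cos^\alpha\!\varphi\;Y_k(\varphi)=\sqrt{2/\pi}\,\sin((k+\alpha)\varphi)+O(1/k),
\]
uniformly on compact subsets of $(-\pi/2,\pi/2)$. The explicit coefficients and
norms of the Gegenbauer polynomials \cite[Section 4.7]{szego} give
\[
Y_k'(0)^2=\frac{2^{2\alpha+1}k!\,(k+\alpha)}{\pi\,\Gamma(k+2\alpha)}
\cdot\frac{\Gamma(\frac{k+1}2+\alpha)^2}{\Gamma(\frac{k+1}2)^2}\sim\frac{2k^2}\pi .
\]
Integrate the equation
$(\cos^{2\alpha}\!\varphi\,Y_k')'=-k(k+2\alpha)\cos^{2\alpha}\!\varphi\,Y_k$ over
$[0,\pi/2]$. This shows that the coefficient of $Y_k$ in $f^*$ is
$2Y_k'(0)/(k(k+2\alpha))$. So $\|\Pi_kf^*\|\asymp1/k$ for odd $k$, and locally
uniformly in $\varphi$,
\begin{equation}\label{eq:wave}
\cos^\alpha\!\varphi\;\Pi_kf^*=\frac4{\pi k}\big[\sin((k+\alpha)\varphi)+o(1)\big].
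\end{equation}

\emph{Step 2: the deployed function is a wave.} Let $k_T$ be the largest odd $k$
with $\eta Tu_k\ge1$. Every sequence $T\to\infty$ has a subsequence along which
$\eta Tu_{k_T}\to L\in[1,e^{2\tau}]$, and we work along such a subsequence. For
$k=k_T+2j$ with $j\in\mathbb Z$ fixed, Lemma~\ref{lem:spec} gives
\[
\frac{k_T}k\,\frac{M_k}{M_{k_T}}\big(1-(1-\eta u_k)^T\big)\ \longrightarrow\
c_j:=R^{2j}\big(1-\exp(-Le^{-2\tau j})\big)>0 .
\]
For all $k\ge1$ the left side is at most $C(1+|j|)R^{2j}\min(1,e^{-2\tau j})$. This
bound decays exponentially as $j\to\pm\infty$, because $1<R<e^\tau$. Put
$G(\varphi)=\sum_jc_je^{2ij\varphi}$, where $i$ is the imaginary unit. We combine
\eqref{eq:mean} and \eqref{eq:wave} with dominated convergence. Since
$\Var f_T^q(x)\le C$ and $M_{k_T}/k_T\to\infty$, for uniformly random $x$ we obtain
\[
\frac{\pi k_T}{4M_{k_T}}\cos^\alpha\!\varphi\;f_T^q(x)
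=\Im\big(e^{i(k_T+\alpha)\varphi}G(\varphi)\big)+o_P(1).
\]
The function $G$ is real analytic and $G(0)>0$, so $G(\varphi)\neq0$ almost surely.
By the Riemann--Lebesgue lemma, $(\varphi,\,k_T\varphi\bmod2\pi)$ converges in law
to $(\varphi,\Phi)$, where $\Phi$ is uniform and independent of $\varphi$. So a
positive multiple of $yf_T^q(x)$ converges in law to $|G(\varphi)|\sin\Phi$. This
law is symmetric and has no atom at $0$. Therefore $\P(yf_T^q(x)<0)$ and
$\P(yf_T^q(x)\le0)$ both tend to $1/2$. The limit does not depend on the
subsequence, so it holds as $T\to\infty$.

\emph{Step 3: finite widths.} By conditioning, Theorem~\ref{thm:limit} also holds
for random examples and a random test point. By the portmanteau theorem, all limit
points of $\mathrm{err}^q_{T,n,m}$ as $n,m\to\infty$ lie between the two
probabilities in Step 2. This proves the first claim. In the same way,
\[
\limsup_{n,m}\overline{\mathrm{err}}_{T,n,m}\le\P(y\bar f_T(x)\le0)\le\E\|\bar f_T-f^*\|^2 .
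\]
The second claim follows from Theorem~\ref{thm:rate}(a), because
$\nu^2\le\sigma^2\le1$. In the paired scheme $f_T^{\qtr}=\bar f_T$ and $\nu=0$,
which gives the last claim.\qed

\begin{remark}\label{rem:sharp}
Take the half-space and the paired scheme, with $\eta=1/k$ and
$T=\lceil k/u_k\rceil$ for large $k$. Since $\bar Z=0$, the first term in the
bracket of \eqref{eq:var} is absent, and
\[
\E\|\bar f_T-f^*\|^2\le C\sum_{l\ge1}l^{-2}e^{-2u_l/u_k}+C\eta\le C'/k .
\]
For the last inequality, split the sum at $l=k/2$. On the other hand,
$\|F_T\|\le\eta T\max_lu_l^q=e^{O(k)}$. By Lemma~\ref{lem:var} and Markov's
inequality, with probability at least $1/2$ we have both $\varepsilon=O(1/k)$ and
$\|f_T^q-f^*\|\le e^{O(k)}\le e^{O(1/\varepsilon)}$. So Theorem~\ref{thm:trade} is
sharp up to the constant $c$.
\end{remark}

\end{document}
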